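# The Optimal Communication Cost of Dynamically Quantized SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic quantization saves communication in distributed SGD by varying the precision of the gradients during training. Yan, Huang, Lan and Song asked for the fewest bits that reach accuracy $\epsilon$ in $T$ iterations, and gave an upper bound for one quantizer and one update rule. We determine this number up to an absolute constant, over all adaptive, randomized, variable-length quantizers and all update rules. For $\mu$-strongly convex objectives on $\mathbb R^d$ with condition number $\kappa$, initial gap $\Delta$ and gradient variance $\sigma^2$, it is
$$\Theta\Big(d\sqrt\kappa\,\ln\frac\Delta\epsilon+\frac{d\sigma^2}{\mu\epsilon}\Big).$$
This holds for every $T<d/2$ that exceeds a constant multiple of the iteration count of unquantized accelerated SGD. The main new result is the lower bound for the first term, which holds even with exact gradients and arbitrary error feedback. For far longer horizons we prove a lower bound of $\Omega(d\kappa^{1/3})$ in high dimension.

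## I. Introduction

In distributed SGD, workers repeatedly send gradients to a parameter server, and for large models this traffic can dominate training time. Coarser quantization shortens the messages but may require more of them. The quantity to minimize is therefore the total number of bits needed for a given accuracy.

Yan et al. [1] call this the Dynamic Quantization Problem (DQP). They bound the error of constant-step SGD with an element-wise uniform quantizer and optimize the bit widths against that bound. With $W$ workers, their guarantee costs at least of order $d\kappa(W+\sigma^2/(\mu\epsilon))\ln(\Delta/\epsilon)$ bits (see Section IV-C). They give no lower bound for other schemes.

Acceleration reduces $\kappa$ to $\sqrt\kappa$. It is less clear whether the number of bits must grow polynomially in $\kappa$ at all, since a solution can be described in $O(d\ln(\kappa\Delta/\epsilon))$ bits. Classical lower bounds force about $\sqrt\kappa\ln(\Delta/\epsilon)$ iterations, but they leave room for an encoder that sends only about $d/\sqrt\kappa$ bits in each. We rule out such encoders. Our contributions are as follows.

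- We prove that $\Omega(d\sqrt\kappa\ln(\Delta/\epsilon))$ bits are necessary when $T<d/2$, for every encoder and every update rule. The best earlier noiseless bound we know for arbitrary encoders on this class is $\Omega(d\ln(\Delta/\epsilon))$.
- We combine this with a noise lower bound and a matching algorithm. This solves the DQP in that range, with no logarithmic gap and no bounded-gradient assumption.
- We show that in high dimension, polynomial growth in $\kappa$ persists for long horizons. There we obtain the exponent $1/3$, which we do not claim is optimal.

## II. Related Work

Stochastic rounding with a variable-length code of $O(d)$ bits is due to QSGD [2]. Acceleration was combined with compression in [3], and optimal unquantized stochastic rates appear in [4]. Our algorithm assembles these ideas with Nesterov's method [5].

Known lower bounds for arbitrary encoders on smooth strongly convex objectives are of two kinds. Volume arguments give $\Omega(d\ln(1/\epsilon))$ [6], [7], [8]. Reductions to mean estimation give the noise term [9], [10]. Recently Kim [11] obtained that term for Gaussian noise from the Fisher information bound of [12], and matched it up to a factor $\log d$ for bounded gradients. Neither kind grows polynomially with $\kappa$. The dependence on $\kappa$ is raised as a question in [13] for a different model, in which parties know their local functions. We do not address that model.

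Other lower bounds restrict the encoder or drop smoothness. Those of [14], [15] contain $\sqrt\kappa$, but they concern an adversarially chosen compressor and so do not constrain a well-designed one. Basu et al. [16] treat coordinate and inner-product queries for convex feasibility. Dorn et al. [17] use Wishart matrices to show that $\Omega(d\min\{d,\sqrt\kappa\})$ function values are needed. General encoders are treated for nonsmooth problems in [18], [19].

From Braverman et al. [20] we take the fact that a Wishart matrix keeps a Wishart Schur complement under adaptive queries; see also [21]. That work, like [22], counts exact matrix–vector products. Our new step is to identify a quantity that controls both the progress of an algorithm and the length of its transcript (Lemmas 2 and 3).

## III. Problem Formulation

A server and $W$ workers minimize $F:\mathbb R^d\to\mathbb R$, which has minimizer $x^*$ and minimum $F^*$. Unmarked norms are Euclidean or spectral. We use the assumptions of [1].

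**Assumption 1 (Objective).** $F$ is $L$-smooth and $\mu$-strongly convex, and $F(0)-F^*\le\Delta$.

**Assumption 2 (Stochastic Gradients).** Given a point $x$, each worker draws a vector $g$, independently of everything else, with $\mathbb Eg=\nabla F(x)$ and $\mathbb E\|g-\nabla F(x)\|^2\le\sigma^2$.

A *protocol* knows these parameters and has a public random seed $U$. Private coins may be included in $U$. Iteration $t=0,\dots,T-1$ proceeds as follows.

1. The server broadcasts a point $x_t$, computed from $U$ and the earlier messages.
2. Each worker $i$ in turn draws $g_t^{(i)}$ at $x_t$ and sends a word of a binary prefix-free code. The code may depend on $U$ and the earlier messages. It may consist of the empty word alone, in which case the worker is silent.

The server then computes its output $x_T$ from $U$ and the transcript $\Pi$ of all messages. All maps are measurable and defined on all inputs. As in [1], broadcasts are free and gradients are evaluated only at the broadcast points.

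A protocol is *memoryless* if each message is a function of the sender's current gradient, $U$ and all earlier messages. This covers dynamic bit widths, sparsification, vector quantization and coding relative to past messages. In a *general* protocol, a message may also depend on every gradient drawn so far, as in error feedback.

A protocol is *$\epsilon$-accurate* if $\mathbb EF(x_T)-F^*\le\epsilon$ on every instance satisfying Assumptions 1 and 2. Its *cost* $B$ is the supremum of the expected length $\mathbb E|\Pi|$ over these instances. The problem is to find
$$\text{(DQP):}\qquad B^*=\inf\{B:\text{ the protocol is memoryless and $\epsilon$-accurate}\}.$$

Throughout, $\epsilon\le\Delta/1000$ and
$$\kappa=\frac L\mu,\qquad N=\sqrt\kappa\,\ln\frac\Delta\epsilon,\qquad V=\frac{\sigma^2}{\mu\epsilon}.$$
For fixed $U$, the possible transcripts $\varpi$ form a prefix-free set. Hence Kraft's inequality $\sum_\varpi2^{-|\varpi|}\le1$ holds.

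## IV. Optimal Dynamic Quantization

**Theorem 1 (Optimal Communication Cost).** *If $4N+6V/W\le T<d/2$, then*
$$10^{-4}\,d(N+V)\le B^*\le16\,d(N+V).$$

The hypothesis implies $\kappa\le d^2$. Theorem 2 and Lemma 4 below then give $B^*\ge\max\{dN/9000,\ dV/3\}$, which yields the lower bound. Theorem 3 gives the upper bound.

### A. Alignment on a Random Quadratic

In this subsection $d\ge200$, $T<d/2$, $p\ge20$ is an integer, and $m=d+p$. Let $X\in\mathbb R^{m\times d}$ have independent standard Gaussian entries, and let $b$ be an independent uniform unit vector. Put
$$A=X^\top X,\qquad f(x)=\tfrac12x^\top Ax-b^\top x .$$

Run a general protocol on $f$ with exact gradients and a fixed seed. Apply Gram–Schmidt to $x_0,\dots,x_T$, inserting a new direction by a fixed rule whenever a point lies in the current span. This gives orthonormal vectors $q_1,\dots,q_{T+1}$ with $x_{t-1}\in S_t:=\operatorname{span}(q_1,\dots,q_t)$.

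Let $\mathcal H_t$ be generated by $b,Aq_1,\dots,Aq_t$. It determines the gradients at $x_0,\dots,x_{t-1}$, and therefore $q_{t+1}$. Starting from $A_0=A$ and $r_0=b$, define $a_t=q_t^\top A_{t-1}q_t$ and
$$A_t=A_{t-1}-\frac{A_{t-1}q_tq_t^\top A_{t-1}}{a_t},\qquad r_t=r_{t-1}-\frac{\langle r_{t-1},q_t\rangle}{a_t}A_{t-1}q_t. \tag{1}$$
Let $D_t=\min_{S_t}f-\min f$. The error of the output is at least $D_{T+1}$.

The first lemma is the decomposition of [20], [21], together with its effect on the linear term. It is proved in Appendix A.

**Lemma 1 (Residual Recursion).** *The vector $r_t$ is $\mathcal H_t$-measurable, lies in $S_t^\perp$, and is almost surely nonzero. Moreover:*

*(a) Given $\mathcal H_{t-1}$,*
$$r_t=r_{t-1}-\langle r_{t-1},q_t\rangle\big(q_t+\xi_t/\sqrt{a_t}\big),$$
*where $a_t\sim\chi^2_{m-t+1}$ and $\xi_t$ is an independent standard Gaussian vector in $S_t^\perp$.*

*(b) Given $\mathcal H_t$, the ratio $\|r_t\|^2/(2D_t)$ has law $\chi^2_{p+1}$.*

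A query thus removes the component of the residual along $q_t$ and replaces it by fresh noise. When $p\ll d$, that noise is only slightly shorter than the component removed. This leads us to define the *total alignment*
$$\Gamma=\sum_{t=1}^{T+1}c_t^2,\qquad c_t=\frac{\langle r_{t-1},q_t\rangle}{\|r_{t-1}\|}.$$

**Lemma 2 (Progress Requires Alignment).** *With $\beta=3p/d$,*
$$\mathbb E\big[e^{-\beta\Gamma}/D_{T+1}\big]\le2(p+1).$$

**Lemma 3 (Alignment Requires Bits).**
$$\mathbb E\big[2^{-|\Pi|}e^{d\Gamma/8}\big]\le2^{(T+1)/2}.$$

The proofs are in Appendices B and C. Lemma 2 uses only that each query is chosen before its gradient is seen. Lemma 3 uses only that the transcript determines the queries.

### B. Lower Bounds on the Communication Cost

The matrix $A$ has condition number of order $(d/p)^2$, so we take $p$ of order $d/\sqrt\kappa$. By Lemma 2, accuracy $\epsilon$ then requires $\Gamma$ of order $N$. By Lemma 3, each unit of $\Gamma$ beyond a constant costs order $d$ bits.

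**Theorem 2 (Cost of Conditioning).** *Let $T<d/2$ and $\kappa\le d^2$. For every $W\ge1$ and $\sigma\ge0$, every general $\epsilon$-accurate protocol has*
$$B\ge dN/9000 .$$

The proof, in Appendix D, uses only quadratics with exact gradients. Small $\kappa$ and the noise term are handled by the next lemma. Its arguments are known [6], [11], [12], and Appendix E gives them for variable-length messages.

**Lemma 4 (Isotropic Objectives).** *For every $T$:*

*(a) A general $\epsilon$-accurate protocol has $B\ge\frac d2\ln(\Delta/\epsilon)$.*

*(b) A memoryless $\epsilon$-accurate protocol has $B\ge dV/3$ and $WT\ge V/3$.*

### C. A Matching Algorithm

For $h>0$, let $\mathcal Q_h$ round each coordinate at random to one of its two neighbors in $h\mathbb Z$, preserving its mean. The value $jh$ is encoded by a sign bit, $|j|$ ones and a zero. Then
$$\mathbb E\mathcal Q_h[g]=g,\qquad \mathbb E\|\mathcal Q_h[g]-g\|^2\le\frac{dh^2}4,\qquad \mathbb E[\text{length}]=2d+\frac{\|g\|_1}h. \tag{2}$$

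Set $\eta=1/(2L)$, $\tau=\sqrt{\mu\eta}$ and
$$\epsilon_k=2\Delta\Big(1-\frac\tau2\Big)^k,\quad u_k=\frac{\mu\epsilon_k}\tau,\quad n_k=1+\Big\lfloor\frac{3\sigma^2}{u_k}\Big\rfloor,\quad h_k=\sqrt{\frac{n_ku_k}d}.$$
Let $K$ be the first index with $\epsilon_K\le\epsilon$.

> **Algorithm 1: Accelerated dynamic quantization**
>
> Set $y_0=z_0=0$. For $k=0,\dots,K-1$:
>
> 1. **On the server:** broadcast $w_k=(y_k+\tau z_k)/(1+\tau)$ for $\lceil n_k/W\rceil$ iterations.
> 2. **On the workers:** in the first $n_k$ turns of these iterations, send $\mathcal Q_{h_k}[g]$ for the current gradient $g$. Stay silent in the other turns.
> 3. **On the server:** average the $n_k$ messages to obtain $\hat g_k$, and set
> $$y_{k+1}=w_k-\eta\hat g_k,\qquad z_{k+1}=(1-\tau)z_k+\tau w_k-\frac\tau\mu\hat g_k .$$
>
> Output $y_K$. Any remaining iterations are silent.

**Theorem 3 (Achievable Cost).** *For every $d$, Algorithm 1 is memoryless and $\epsilon$-accurate. It uses at most $4N+6V/W$ iterations and has cost $B\le16d(N+V)$.*

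The proof is in Appendix F.

**Comparison with DQ-SGD.** Let $\kappa\ge2$. For step size $\eta$, the error bound in [1, Theorem 1] is at least
$$\alpha^T\Delta+\frac{L\eta^2\sigma^2(1-\alpha^T)}{2W(1-\alpha)},\qquad\text{where } 1-\alpha=2\mu\eta-L\mu\eta^2\le\min\{1/\kappa,\,2\mu\eta\}.$$
Making the first term at most $\epsilon$ requires $T=\Omega(\ln(\Delta/\epsilon)/(1-\alpha))$. The second term then requires $W/(1-\alpha)=\Omega(\kappa V)$. Since DQ-SGD sends at least $WTd$ bits, its guarantee costs $\Omega(d\kappa(W+V)\ln(\Delta/\epsilon))$. Theorem 3 saves a factor $W\sqrt\kappa$ in the first term and $\kappa\ln(\Delta/\epsilon)$ in the second.

## V. Discussions

### A. The Range of the Horizon

The lower limit on $T$ in Theorem 1 is necessary up to a constant when $200\le\sqrt\kappa\le d$. Indeed, Lemma 4 gives $T\ge V/(3W)$, and Eq. (5) in Appendix D gives $T+1\ge\Gamma\ge N/252$.

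The upper limit $T<d/2$ is the usual range of first-order lower bounds [5]. The ResNet experiments in [1], for example, have $T=6000$ and $d$ of order $10^7$.

Some upper limit is unavoidable for a bound proved on quadratics against general protocols. After exact gradients at $0$ and the $d$ basis vectors, a worker with memory knows the quadratic. It can then send a solution in $O(d\ln(\kappa\Delta/\epsilon))$ bits.

### B. Long Horizons

A non-quadratic instance gives a weaker bound for much larger $T$.

**Theorem 4 (Long Horizons).** *There are absolute constants $c,C>0$ such that, if $d\ge C\kappa^{4/3}\ln(T+2)$, every general $\epsilon$-accurate protocol has*
$$B\ge c\,d\,\kappa^{1/3}.$$
*For memoryless protocols this holds for every $T$, provided $d\ge C\kappa^{4/3}\ln(d+2)$.*

The proof is in Appendix G. It combines Nemirovski's chain of affine functions [23], a null-space barrier in the style of Marsden et al. [24], and smoothing by infimal convolution [25].

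### C. Allocation of Bits

Suppose $\kappa\le d^2$ and the workers together send at most $H$ bits per iteration. Theorem 2 gives
$$T\ge\min\Big\{\frac d2,\ \frac{dN}{9000H}\Big\}.$$
In the worst case, compressing far below one bit per coordinate therefore raises the iteration count proportionally, until it reaches $d/2$. Error feedback does not change this.

Yan et al. discuss whether the number of bits should rise or fall during training. Algorithm 1 shows that an order-optimal schedule can keep the average precision at $O(1)$ bits per coordinate. It shrinks the grid until it reaches the noise level, and from then on increases the number of messages per update.

## VI. Conclusion

For $4N+6V/W\le T<d/2$, the Dynamic Quantization Problem has value $\Theta(d(N+V))$, and the term $dN$ is necessary even for workers with unlimited memory. The results are theoretical, and we have not optimized the constants. For unrestricted horizons in high dimension, the exponent of $\kappa$ for memoryless protocols lies between $1/3$ and $1/2$. Its exact value remains open.

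## Appendix A: Proof of Lemma 1

Minimizing successively along $q_1,\dots,q_t$ and completing the square gives
$$\min_{s\in S_t}f(x+s)=\tfrac12x^\top A_tx-r_t^\top x+\min_{S_t}f .$$
Here $A_t$ vanishes on $S_t$ and is positive definite on $S_t^\perp$, and $r_t\in S_t^\perp$. Hence $D_t=\frac12r_t^\top A_t^{-1}r_t$, with the inverse taken on $S_t^\perp$.

By (1) and induction, $A-A_t$ and $r_t$ are $\mathcal H_t$-measurable. So, given $\mathcal H_{t-1}$, observing $Aq_t$ is equivalent to observing $A_{t-1}q_t$.

We claim that, given $\mathcal H_t$, the matrix $A_t$ is standard Wishart on $S_t^\perp$ with $m-t$ degrees of freedom. This holds for $t=0$. Assume it for $t-1$ and condition on $\mathcal H_{t-1}$, which fixes $q_t$. In an orthonormal basis of $S_{t-1}^\perp$ starting with $q_t$, represent $A_{t-1}$ as $[u\ Y]^\top[u\ Y]$, where $[u\ Y]$ is standard Gaussian with $m-t+1$ rows. Then
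$$a_t=\|u\|^2,\qquad A_{t-1}q_t=a_tq_t+\sqrt{a_t}\,\xi_t,\qquad A_t=Y^\top\Big(I-\frac{uu^\top}{\|u\|^2}\Big)Y,$$
where $\xi_t=Y^\top u/\|u\|$.

Given $u$, the components of $Y$ along $u$ and orthogonal to $u$ are independent standard Gaussians. Thus $a_t$, $\xi_t$ and $A_t$ are independent and have the stated laws. This proves the claim and (a). It also shows that $r_t\ne0$ almost surely.

For (b), condition on $\mathcal H_t$ and take $r_t/\|r_t\|$ as the first basis vector of $S_t^\perp$. Then $\|r_t\|^2/(2D_t)=1/(A_t^{-1})_{11}$. This is the squared distance from one column of an $(m-t)\times(d-t)$ Gaussian matrix to the span of the others, which has law $\chi^2_{p+1}$. ∎

## Appendix B: Proof of Lemma 2

Fix $1\le t\le T+1$ and condition on $\mathcal H_{t-1}$. Write $c=c_t$, $n=d-t$ and $k=n+p+1$. Since $T<d/2$, we have $n\ge100$ and $d\le2n+1$.

Let $R=\|\xi_t\|^2/a_t$. It is a ratio of independent $\chi_n^2$ and $\chi_k^2$ variables, so
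$$\mathbb ER=\frac n{k-2}\le\frac k{n-2}=\mathbb ER^{-1}.$$
By Lemma 1(a),
$$\frac{\|r_t\|^2}{\|r_{t-1}\|^2}=Z(1-\nu\omega_1),\qquad Z=1-c^2+c^2R,\qquad \nu=\frac{2c\sqrt{(1-c^2)R}}Z,$$
where $\omega_1$ is a coordinate of a uniform unit vector in $\mathbb R^n$, independent of $R$. Note that $\nu^2\le\min\{1,4c^2R/Z\}$.

By the symmetry of $\omega_1$,
$$\mathbb E_\omega\frac1{1-\nu\omega_1}=\mathbb E_\omega\frac1{1-\nu^2\omega_1^2}\le1+\nu^2\,\mathbb E\frac{\omega_1^2}{1-\omega_1^2}=1+\frac{\nu^2}{n-3}.$$
Since $Z$ is a convex combination of $1$ and $R$, convexity gives
$$\frac1Z\le1-c^2+\frac{c^2}R,\qquad \frac R{Z^2}\le(1-c^2)R+\frac{c^2}R .$$
Therefore
$$\mathbb E\frac{\|r_{t-1}\|^2}{\|r_t\|^2}\le\mathbb E\Big[\frac1Z+\frac{4c^2R}{(n-3)Z^2}\Big]\le1+c^2\Big[\frac{k(n+1)}{(n-2)(n-3)}-1\Big].$$
The last bracket equals
$$\frac{(p+7)n+p-5}{(n-2)(n-3)}\le\frac{p+7}d\cdot\frac{(2n+1)(n+1)}{(n-2)(n-3)}\le\frac{1.35p}d\cdot2.14\le\beta .$$

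Because $c_t$ is $\mathcal H_{t-1}$-measurable, the process $\|r_t\|^{-2}\exp(-\beta\sum_{s\le t}c_s^2)$ is a supermartingale. It starts at $1$. Lemma 1(b) gives $\mathbb E[1/D_{T+1}\mid\mathcal H_{T+1}]=2(p+1)\|r_{T+1}\|^{-2}$, and the lemma follows. ∎

## Appendix C: Proof of Lemma 3

Let $\omega$ be a uniform unit vector in a subspace of dimension at least $d/2$, and let $P$ be an orthogonal projector of rank at most $n$. Then
$$\mathbb E\,e^{d\|P\omega\|^2/8}\le2^{n/2}. \tag{3}$$
To see this, write a standard Gaussian vector of that subspace as $\xi=\|\xi\|\omega$. Jensen's inequality in $\|\xi\|^2$ bounds the left side by $\mathbb Ee^{\|P\xi\|^2/4}$, which is at most $2^{n/2}$.

Fix a transcript $\varpi$. It determines a deterministic frame $q_1^\varpi,\dots,q_{T+1}^\varpi$. Run (1) with this frame on the *unconditioned* pair $(A,b)$, and let $\Gamma^\varpi$ be the resulting total alignment.

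Let $O$ be an orthogonal map fixing $q_1^\varpi,\dots,q_t^\varpi$. The substitution $(A,b)\mapsto(OAO^\top,Ob)$ preserves the law of $(A,b)$. It leaves $c_1,\dots,c_t$ unchanged and sends $r_t$ to $Or_t$. Hence, given $c_1,\dots,c_t$, the direction of $r_t$ is uniform in the orthogonal complement of these $t$ vectors.

For $t\le T$ that complement has dimension greater than $d/2$. Applying (3) with $n=1$ at each of the $T+1$ steps gives $\mathbb Ee^{d\Gamma^\varpi/8}\le2^{(T+1)/2}$.

In the actual run $\Gamma=\Gamma^\Pi$. So, pointwise,
$$2^{-|\Pi|}e^{d\Gamma/8}\le\sum_\varpi2^{-|\varpi|}e^{d\Gamma^\varpi/8}.$$
Taking expectations and using Kraft's inequality completes the proof. ∎

## Appendix D: Proof of Theorem 2

If $\sqrt\kappa<200$, Lemma 4(a) gives $B\ge dN/400$. So assume $200\le\sqrt\kappa\le d$, and set $p=\lceil20d/\sqrt\kappa\rceil$. Then
$$20\le p\le21d/\sqrt\kappa,\qquad m\le1.105\,d,\qquad\beta\le63/\sqrt\kappa .$$

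We use two estimates for a standard Gaussian $m\times d$ matrix with $m-d=p\ge4$ [26, Props. 10.1, 10.3, 10.4]:
$$\Pr\big(\|X\|\ge\sqrt m+\sqrt d+u\big)\le e^{-u^2/2},\qquad \Pr\Big(s_{\min}(X)\le\frac{p+1}{2e\sqrt m}\Big)\le2^{-(p+1)}. \tag{4}$$
Take $u=\sqrt m$. Since $6em/(p+1)\le\sqrt\kappa$, the spectrum of $A$ lies in $[9m/\kappa,\,9m]$ with probability at least $0.999$.

Run the protocol with exact gradients on
$$F(x)=\lambda f(sx),\qquad \lambda=\tfrac25(p-1)\Delta,\qquad 9m\lambda s^2=L .$$
The scalars $\lambda$ and $s$ are deterministic, so this is also a protocol for $f$. Lemmas 2 and 3 apply for each seed, and hence on average over the seed.

By Lemma 1(b), $\mathbb E[F(0)-F^*]=\lambda/(2(p-1))=\Delta/5$. So the event $\mathcal G$ that $F$ satisfies Assumption 1 fails with probability at most $0.201$. Markov's inequality gives
$$\Pr(\mathcal G,\ |\Pi|>6B)\le\tfrac16,\qquad \Pr(\mathcal G,\ F(x_T)-F^*>5\epsilon)\le\tfrac15,$$
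$$\Pr\big(e^{-\beta\Gamma}/D_{T+1}>10(p+1)\big)\le\tfrac15,\qquad \Pr\big(e^{d\Gamma/8}>2^{|\Pi|+(T+1)/2+3}\big)\le\tfrac18 .$$
These five failure probabilities sum to less than $1$. Fix an outcome that avoids all five events. For this outcome,
$$5\epsilon\ge\lambda D_{T+1}\ge\frac{(p-1)\Delta}{25(p+1)}\,e^{-\beta\Gamma}.$$
Hence $\beta\Gamma\ge\ln(\Delta/(139\epsilon))\ge\frac14\ln(\Delta/\epsilon)$, and so
$$\frac N{252}\le\Gamma\le\frac{8\ln2}d\Big(6B+\frac{T+1}2+3\Big)\le\frac{34B}d+2. \tag{5}$$
Lemma 4(a) gives $B/d\ge2$. Thus $N/252\le35B/d$, which proves the theorem. ∎

## Appendix E: Proof of Lemma 4

Let $a^2=2\Delta/(\mu d)$. For $\theta\in[-a,a]^d$, the function $F_\theta(x)=\frac\mu2\|x-\theta\|^2$ satisfies Assumption 1. Accuracy means $\mathbb E\|x_T-\theta\|^2\le2\epsilon/\mu$.

**(a)** Take $\theta$ uniform on the cube and use exact gradients. Kraft's inequality and the Gaussian maximum-entropy bound give, in bits,
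$$B\ge H(\Pi\mid U)\ge I(\theta;\Pi,U)\ge d\log_2(2a)-\frac d2\log_2\frac{4\pi e\epsilon}{\mu d}=\frac d2\log_2\frac{2\Delta}{\pi e\epsilon}.$$
For $\Delta/\epsilon\ge1000$, this is at least $\frac d2\ln(\Delta/\epsilon)$.

**(b)** Assume $\sigma>0$ and put $s^2=\sigma^2/(\mu^2d)$. Number the workers' turns $j=1,\dots,WT$. In turn $j$, let the gradient at $x$ be $\mu(x-Y_j)$, where $Y_j=\theta+sZ_j$ and the $Z_j$ are independent standard Gaussian vectors.

Fix $U$. Since the protocol is memoryless, a transcript has probability
$$P_\theta(\varpi)=\prod_j\Pr(Y_j\in E_j),$$
where the set $E_j$ depends only on the first $j$ messages. Its score is
$$\nabla_\theta\ln P_\theta(\varpi)=s^{-1}\sum_j\zeta_j,\qquad\zeta_j=\mathbb E[Z_j\mid Y_j\in E_j].$$
Along the random transcript, the $\zeta_j$ are martingale differences with $\mathbb E\|\zeta_j\|^2\le d$. For a fixed transcript, Jensen's inequality gives
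$$e^{\|\zeta_j\|^2}\le\mathbb E\big[e^{\langle\zeta_j,Z_j\rangle}\mid Y_j\in E_j\big]\le\frac{e^{\|\zeta_j\|^2/2}}{\Pr(Y_j\in E_j)} .$$
So $\sum_j\|\zeta_j\|^2\le-2\ln P_\theta(\varpi)$. After averaging over $U$, the expected squared norm $J(\theta)$ of the score therefore satisfies
$$s^2J(\theta)\le\min\{2B\ln2,\ WTd\}. \tag{6}$$

We now apply the van Trees argument [27]. Give $\theta$ the density $\psi(\theta)=\prod_ka^{-1}\cos^2(\pi\theta_k/(2a))$. It vanishes on the boundary of the cube and has $\mathbb E\|\nabla\ln\psi\|^2=\pi^2d/a^2$. Integration by parts for each transcript gives
$$\mathbb E\big\langle x_T-\theta,\ \nabla_\theta\ln(\psi(\theta)P_\theta(\Pi))\big\rangle=d .$$
The score has mean zero given $\theta$, so Cauchy–Schwarz yields
$$d^2\le\frac{2\epsilon}\mu\Big(\mathbb EJ(\theta)+\frac{\pi^2d}{a^2}\Big).$$
Thus $s^2\,\mathbb EJ(\theta)\ge\frac12dV(1-\pi^2\epsilon/\Delta)\ge0.49\,dV$. Together with (6), this proves both claims. ∎

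## Appendix F: Proof of Theorem 3

Let $\Phi_k=F(y_k)-F^*+\frac\mu2\|z_k-x^*\|^2$. Strong convexity gives $\Phi_0\le2\Delta=\epsilon_0$.

**Accuracy.** Condition on the state at step $k$ and write $g=\nabla F(w_k)$. The errors of the $n_k$ messages have mean zero and are uncorrelated. By (2), $\hat g_k$ has mean $g$ and variance
$$v\le\frac{\sigma^2+dh_k^2/4}{n_k}\le\frac{2u_k}3 .$$
Put $\bar z=(1-\tau)z_k+\tau w_k$. Smoothness and the identity $\tau^2=\mu\eta$ give
$$\mathbb EF(y_{k+1})\le F(w_k)-\tfrac{3\eta}4\|g\|^2+\tfrac\eta4v,$$
$$\tfrac\mu2\mathbb E\|z_{k+1}-x^*\|^2=\tfrac\mu2\|\bar z-x^*\|^2-\tau\langle g,\bar z-x^*\rangle+\tfrac\eta2(\|g\|^2+v).$$
Since $\tau(z_k-w_k)=w_k-y_k$, we have $\tau(\bar z-x^*)=(1-\tau)(w_k-y_k)+\tau(w_k-x^*)$. Strong convexity then gives
$$-\tau\langle g,\bar z-x^*\rangle\le(1-\tau)F(y_k)+\tau F^*-F(w_k)-\tfrac{\tau\mu}2\|w_k-x^*\|^2 .$$
Also $\|\bar z-x^*\|^2\le(1-\tau)\|z_k-x^*\|^2+\tau\|w_k-x^*\|^2$. Adding these relations and using $\eta u_k=\tau\epsilon_k$, we obtain
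$$\mathbb E\Phi_{k+1}\le(1-\tau)\Phi_k-\tfrac\eta4\|g\|^2+\tfrac\tau2\epsilon_k .$$

Take total expectations, and set $\phi_k=\mathbb E\Phi_k/\epsilon_k$ and $G_k=\mathbb E\|\nabla F(w_k)\|^2/u_k$. Then
$$(1-\tfrac\tau2)\phi_{k+1}\le(1-\tau)\phi_k-\tfrac\tau4G_k+\tfrac\tau2. \tag{7}$$
By induction $\phi_k\le1$, so the output is $\epsilon$-accurate. Summing (7) also gives $\sum_{k<K}G_k\le4/\tau+2K$.

**Iterations.** We have $K\le1+2\sqrt{2\kappa}\ln(2\Delta/\epsilon)\le4N$. Since $\epsilon_{K-1}>\epsilon$, a geometric sum gives $\sum_{k<K}1/u_k\le2/(\mu\epsilon)$. Hence
$$\sum_{k<K}(n_k-1)\le6V,\qquad\sum_{k<K}\lceil n_k/W\rceil\le K+6V/W .$$

**Bits.** Every vector $g'$ satisfies $\|g'\|_1/h_k\le\frac d2\big(1+\|g'\|^2/(n_ku_k)\big)$. By (2), the expected cost of step $k$ is at most
$$d\Big(\frac52n_k+\frac{\sigma^2}{2u_k}+\frac{G_k}2\Big)\le d\Big(\frac83n_k+\frac{G_k}2\Big).$$
The total is at most $d\big(\frac{11}3K+16V+2\sqrt{2\kappa}\big)\le16d(N+V)$. ∎

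## Appendix G: Proof of Theorem 4

**The instance.** For a positive integer $n$, put
$$\rho=n^{-1/2},\qquad\gamma=\frac\rho{16n},\qquad\delta=10^{-4}\gamma,\qquad a=\frac\rho{\delta^2}.$$
Take the largest $n$ with $1+4/\delta^2\le\kappa$. If no $n\ge2$ qualifies, then $\kappa$ is bounded and Lemma 4(a) suffices. Otherwise $n=\Theta(\kappa^{1/3})$.

Let $d'=\lfloor d/2\rfloor$, and let $G\in\mathbb R^{d'\times d}$ have independent $\mathcal N(0,1/d')$ entries. Given $G$, draw independent uniform unit vectors $v_1,\dots,v_n\in\ker G$. For $0\le k\le n$ define
$$\ell_k(y)=\max\Big\{a\|Gy\|^2-\rho,\ \ 2\|y\|-5,\ \ \max_{1\le j\le k}\big(\langle v_j,y\rangle-j\gamma\big)\Big\},$$
$$f_k(x)=\min_y\big[\ell_k(y)+a\|x-y\|^2\big]+\tfrac\rho4\|x\|^2 .$$
If $y_k(x)$ denotes the minimizer, then $\nabla f_k(x)=2a(x-y_k(x))+\rho x/2$.

The function $f_n$ is $\rho/2$-strongly convex and $(2a+\rho/2)$-smooth, so its condition number is at most $\kappa$. Also $-\rho\le\min f_n\le f_n(0)\le0$. After a deterministic rescaling, the protocol therefore minimizes $f_n$ from exact gradients with expected error at most $\rho/1000$. By Markov's inequality,
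$$\Pr\big(|\Pi|\le4B,\ \ f_n(x_T)-\min f_n<3\rho/8\big)\ge0.74. \tag{8}$$

**A good event.** Let $x_t^{(k)}$ be the points produced on $f_k$ with the same seed. They depend only on $U,G,v_1,\dots,v_k$. Let $\mathcal E$ be the event that both of the following hold:

- $\|G\|\le3$.
- For all $0\le k<j\le n$ and every subspace $S$ spanned by at most $n$ of the vectors $x_0^{(k)},\dots,x_T^{(k)},v_1,\dots,v_k$, the projection of $v_j$ on $S$ has norm at most $\delta$.

By (3), the second condition fails with probability at most $n^2(2T+4)^n2^{n/2}e^{-d\delta^2/8}$. Together with the norm estimate in (4), this gives $\Pr(\mathcal E)\ge0.9$ when $C$ is large. We work on $\mathcal E$ until the counting step.

**Active indices.** Call $j$ *active* at $x$ if the $j$-th affine function attains the maximum in $\ell_n(y)$, where $y=y_n(x)$. If no $j>k$ is active, then $\ell_n=\ell_k$ near $y$. Convexity then gives $y_k(x)=y$, so $\nabla f_k(x)=\nabla f_n(x)$.

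Suppose $j$ is active at $x$ and $|\langle v_j,x\rangle|\le\delta\|x\|$. Then $2\|y\|-5\le\|y\|$, so $\|y\|\le5$. The optimality condition $2a(x-y)\in\partial\ell_n(y)$ gives $\|x-y\|\le\max\{3\|Gy\|,\delta\}$. Hence
$$a\|Gy\|^2-\rho\le\langle v_j,y\rangle\le5\delta+2\|x-y\|\le7\delta+6\|Gy\|.$$
Since $\delta/\rho\le10^{-5}$, this forces $\|Gy\|\le2\delta$. Therefore
$$\|x-y\|\le6\delta,\qquad\|x\|\le6,\qquad\|Gx\|\le20\delta. \tag{9}$$

In the run on $f_n$, let $t_k$ be the first $t\in\{0,\dots,T\}$ such that some $j\ge k$ is active at $x_t$. Set $t_k=\infty$ if there is none. By induction on $t$, we have $x_t=x_t^{(k-1)}$ for all $t\le\min\{t_k,T\}$.

Suppose $t_k<\infty$ and put $x=x_{t_k}$. By $\mathcal E$, we have $|\langle v_j,x\rangle|\le\delta\|x\|$ for all $j\ge k$. So (9) holds, and $|\langle v_j,y\rangle|\le12\delta$ for these $j$. Since $24\delta<\gamma$, the only active index among them is $k$. Thus $t_k<t_{k+1}$.

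For $k\ge2$, comparing the affine functions with indices $k-1$ and $k$ gives $\langle v_{k-1},x\rangle\le18\delta-\gamma$. The points $x_{t_1},\dots,x_{t_{k-1}}$ belong to the run on $f_{k-2}$, so the projection of $v_{k-1}$ on their span has norm at most $\delta$. It follows that
$$\operatorname{dist}\big(x_{t_k},\ \operatorname{span}(x_{t_1},\dots,x_{t_{k-1}})\big)\ge\gamma-24\delta\ge\gamma/2. \tag{10}$$

**Accuracy forces $t_n<\infty$.** On $\mathcal E$ we have $|\langle v_i,v_j\rangle|\le\delta$ for $i\ne j$. So $\bar x=-\rho\sum_jv_j$ satisfies $G\bar x=0$, $\|\bar x\|^2\le1.01$ and $\langle v_j,\bar x\rangle\le-0.99\rho$. Hence $\min f_n\le f_n(\bar x)\le-\rho/2$.

If $t_n=\infty$, then $|\langle v_n,x_T\rangle|\le\delta\|x_T\|$. Keeping only the last affine function in $\ell_n$ gives
$$f_n(x_T)\ge-\delta\|x_T\|-\frac1{4a}-n\gamma+\frac\rho4\|x_T\|^2\ge-\frac\rho8 .$$
The error is then at least $3\rho/8$. By (8), with probability at least $1/2$ we therefore have $\mathcal E$, $|\Pi|\le4B$ and $t_n<\infty$ together.

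**Counting.** On that event, (9) and (10) show that the transcript determines $n-1$ points $x_{t_2},\dots,x_{t_n}$ with two properties. Each lies at distance at least $\gamma/2$ from the span of its predecessors, and each satisfies $\|Gx\|\le20\delta$.

Fix any deterministic list with the first property. Given the images under $G$ of its predecessors, the image of a point is an isotropic Gaussian with coordinate variance at least $\gamma^2/(4d')$. The unit ball of $\mathbb R^{d'}$ has volume at most $(2\pi e/d')^{d'/2}$. Bounding the density by its maximum, the conditional probability that $\|Gx\|\le20\delta$ is at most
$$(40\sqrt e\,\delta/\gamma)^{d'}\le2^{-3d}.$$
For each seed there are at most $2^{4B}$ transcripts of length at most $4B$. There are at most $(T+1)^{n-1}\le2^{d(n-1)}$ choices of times. Hence $\frac12\le2^{4B-2d(n-1)}$, which gives $B\ge dn/8$.

**Memoryless protocols.** If $4B\ge d^2$, there is nothing to prove. Otherwise, note that the public history determines whether an iteration is entirely silent, and that the gradients of such an iteration are never used. Skip these iterations and stop after $\lfloor4B\rfloor$ others, padding with silent iterations at the end if necessary. The transcript and the output are unchanged whenever $|\Pi|\le4B$, so (8) still holds. The rest of the proof used only (8), so it applies with $T\le d^2$, after enlarging $C$. ∎
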